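# EXACT MINIMAX REGRET FOR ONLINE CONVEX OPTIMIZATION WITH PREDICTION THROUGH FRACTIONAL COMMITMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online convex optimization in which each cost couples decisions up to $r$ steps apart, and the decision maker has a look-ahead of $Lr$ steps with inexact predictions. For costs made of convex stage terms and smooth convex coupling terms, with parameters that enter additively, we determine the minimax dynamic regret exactly. It is the value of a convex program in $3L-1$ scalars, for every initialization error and every profile of prediction errors.

With accurate predictions, the value is the squared initialization error times $\frac12\tan^2\frac{\pi}{4L+2}$. Under strong convexity the tangent is replaced by an elliptic function. An explicit splitting algorithm attains this value and tolerates general prediction errors. When only the total cost is assumed smooth and convex, we attain the optimal initialization term up to a constant factor, with no accumulation of prediction errors.

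## 1 INTRODUCTION

This paper concerns online convex optimization in which decisions interact over time: the cost of step $t$ involves all of $x_{t-a},\dots,x_{t+b}$. The decision maker (DM) learns the parameters of the costs through predictions that are revised at every step. Switching costs, with $(a,b)=(1,0)$, are the best known case (Lin et al., 2012; Li & Li, 2020; Li et al., 2021).

Our starting point is the paper *Online Convex Optimization with Prediction through Accelerated Gradient Descent*, cited as [AGM]. Its main theorem bounds the regret of an accelerated method by an initialization term plus one error term for each lead time. We ask for the best theorem of this kind: *given the quality of the initialization and the accuracy of the predictions at each lead time, what is the smallest regret that can be guaranteed?*

Our algorithms commit to each decision in fractions, one at each of $L$ dates. The fractions solve a small convex program, whose multipliers describe a problem on which no online algorithm does better.

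### 1.1 SETUP

We use the model of [AGM]. Let $r=a+b\ge1$, $W_t=[t-a,t+b]\cap[T]$, and
$$C(x;\theta)=\sum_{t=1}^T f_t(x_{W_t};\theta_t),\qquad x\in\mathcal X=\prod_t\mathcal X_t,$$
where each $\mathcal X_t$ is compact and convex. The functions $f_t$ and the sets $\mathcal X_t$ form the *problem*, which the DM knows.

An *instance* consists of true parameters $\theta^*$, predictions $\hat\theta^{(1)},\dots,\hat\theta^{(T)}$, a point $x^{init}\in\mathcal X$, and a minimizer $x^*$ of $C(\cdot;\theta^*)$. At time $t$ the DM sees $\hat\theta^{(t)}$ and $x^{init}_s$ for $s\le t+k$, and then chooses $\bar x_t$. We write
$$\mathrm{Reg}=C(\bar x;\theta^*)-C(x^*;\theta^*),\qquad R_0=\|x^{init}-x^*\|.$$

Fix $L\ge1$ with $Lr\le k$, and fix $\kappa\in[0,1)$. The $l$-th *date* of step $t$ is $\tau_l(t)=t-(L-l)r$. Dates before $1$ use the information of time $1$.

### 1.2 MAIN RESULTS

The first two assumptions are those of [AGM].

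**Assumption 1.1** (sensitivity). *For $t\in W_s$, the function $f_s(\cdot;\theta_s)-f_s(\cdot;\theta'_s)$ is $h_{s,t}\|\theta_s-\theta'_s\|$-Lipschitz in $x_t$.*

**Assumption 1.2** (smooth total cost). *For every $\theta$, $C(\cdot;\theta)$ is differentiable, $1$-smooth and $\kappa$-strongly convex on $\mathcal X$.*

We also measure errors as [AGM] does:
$$\epsilon_l^2=\sum_t\Big(\sum_{s:\,t\in W_s}h_{s,t}\|\hat\theta_s^{(\tau_l(t))}-\theta_s^*\|\Big)^2,\qquad l\in[L].$$
The exact results use the following in place of Assumption 1.2.

**Assumption 1.3** (split cost). *There is a known representation*
$$C(x;\theta)=\sum_t g_t(x_t;\theta)+\sum_sF_s(M_sx_{W_s};\theta).$$
*Each $g_t$ is continuous and $\kappa$-strongly convex on $\mathcal X_t$. Each $F_s$ is convex and $1$-smooth on a Euclidean space. The matrices satisfy $\sum_s\|M_sx_{W_s}\|^2\le(1-\kappa)\|x\|^2$ for all $x$.*

The $g_t$ need not be smooth. We call the parameters *additive* if $C(\cdot;\theta)-C(\cdot;\theta')$ is always affine.

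*Example 1: switching costs.* After normalization, the model of Li & Li (2020) satisfies Assumption 1.3 whenever the switching cost is convex and smooth on the whole space. Take each $M_s$ to be a multiple of the identity.

*Example 2: quadratic costs.* Suppose that $C$ satisfies Assumption 1.2 and has a fixed Hessian $H$. The rows of a banded Cholesky factor of $H-\kappa I$ provide the $M_s$, and the parameters are additive. The tracking problem in the experiments of [AGM] is of this type.

For $\lambda\in(0,\infty]^L$, put $\Lambda_i=\lambda_1+\dots+\lambda_i$ and
$$\varphi_i(u,m)=(1-\kappa)\frac{(u-m)^2}{1-m^2}-\kappa(1-u^2)+\frac{(1-u)^2}{\Lambda_i},$$
omitting the last term when $i=0$. These functions are jointly convex in $(u,m,\lambda)$. Define
$$\Gamma(\lambda)=\inf\ \max_{j\in[L]}\ \max\{\varphi_{j-1}(u_{j-1},m_j),\ \varphi_j(u_j,m_j)\},\tag{1}$$
where $u_0=1$ and $u_L=0$, and the infimum is over $u_1,\dots,u_{L-1}\in\mathbb R$ and $m_1,\dots,m_L\in(-1,1)$.

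For accurate predictions there is a closed form. Let $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ be the Jacobi functions of modulus $\mu$, with quarter period $K$. Choose $\mu\in[0,1)$ so that $\eta=K/(2L+1)$ satisfies $\mu\,\mathrm{sn}\,\eta=\sqrt\kappa$, and put
$$\gamma=\frac{1-\mu^2}{2}\,\frac{\mathrm{sn}^2\eta}{\mathrm{cn}^2\eta},\qquad q=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad U=\sum_{i=-L}^Lq^i .$$
Lemma 3.2 shows that $\mu$ exists and that
$$\frac1{2(U^2-1)}\le\gamma\le\frac2{U^2-4},\qquad\text{and}\qquad\gamma=\frac12\tan^2\frac\pi{4L+2}\le\frac{\pi^2}{32L^2}\quad\text{if }\kappa=0.\tag{2}$$

Given budgets $R>0$ and $\bar\epsilon_l\ge0$, the *minimax regret* of a class of problems is $\sup_{\text{problem}}\inf_{\text{algorithm}}\sup_{\text{instance}}\mathrm{Reg}$. Here the instances must satisfy $R_0\le R$ and $\epsilon_l\le\bar\epsilon_l$ for all $l$.

**Theorem 1.1** (exact minimax regret). *Consider the problems with additive parameters that satisfy Assumptions 1.1 and 1.3.*

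*(a) For each such problem and each $\lambda\in(0,\infty)^L$, some deterministic online algorithm guarantees*
$$2\,\mathrm{Reg}\le\Gamma(\lambda)R_0^2+\sum_l\lambda_l\epsilon_l^2.$$

*(b) For every $T\ge Lr+a+1$, the minimax regret equals*
$$\mathcal V=\frac12\inf_{\lambda\in(0,\infty)^L}\Big(\Gamma(\lambda)R^2+\sum_{l=1}^L\lambda_l\bar\epsilon_l^{\,2}\Big).$$
*The lower bound holds for randomized algorithms as well. It uses quadratic costs with scalar decisions, which also satisfy Assumption 1.2.*

*(c) If $\bar\epsilon=0$, then $\mathcal V=\gamma R^2$.*

The algorithm in (a) comes from a minimax argument. The next one is explicit and allows arbitrary dependence on $\theta$. Let $\mathrm{Lip}$ denote the Lipschitz constant of a function on its domain, and set
$$e_l^2=\sum_t\mathrm{Lip}\big(g_t(\cdot;\hat\theta^{(\tau_l(t))})-g_t(\cdot;\theta^*)\big)^2,\qquad \tilde e_l^{\,2}=\sum_s\mathrm{Lip}\big(F_s(\cdot;\hat\theta^{(\tau_l(s-a))})-F_s(\cdot;\theta^*)\big)^2 .$$
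If the $F_s$ do not depend on $\theta$, as in both examples, then $\tilde e_l=0$ and Assumption 1.1 gives $e_l\le\epsilon_l$.

**Theorem 1.2** (an explicit optimal algorithm). *Under Assumption 1.3, the online form of Algorithm 1 uses at most $2L$ local proximal steps at each time $t\ge2$. Without knowing $R_0$ or the errors, it guarantees*
$$\mathrm{Reg}\le\frac12\Big(\sqrt{2\gamma}\,R_0+\sum_{l=1}^L\omega_l(2e_l+5\tilde e_l)\Big)^2,\qquad\omega_l\le(1+q)q^{L-l}.\tag{3}$$
*If $\tilde e=0$, it also guarantees*
$$\mathrm{Reg}\le\gamma R_0^2+D_{\mathcal X}\sum_{l=1}^Lv_le_l,\qquad v_l>0,\quad\sum_lv_l=1.\tag{4}$$
*For $\kappa=0$ we have $v_l\le\pi^2l/(4L^2)$.*

The last theorem uses only the hypotheses of [AGM].

**Theorem 1.3** (no splitting assumed). *Fix $\bar\kappa<1$ and $\vartheta\in(0,1)$. Under Assumptions 1.1 and 1.2 with $\kappa\in[0,\bar\kappa]$, some online algorithm guarantees*
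$$\mathrm{Reg}\le c\Big(\gamma R_0^2+\min\{L,\kappa^{-1/2}\}\sum_{l=1}^Lq^{2\vartheta(L-l)}\epsilon_l^2\Big),$$
*where $c$ depends only on $\bar\kappa$ and $\vartheta$.*

By Theorem 1.1, the first term is optimal up to the factor $c$.

### 1.3 CONTRIBUTIONS

With $\rho_1=(1+\sqrt\kappa/4)^{-2}$, the bounds of [AGM] are
$$\frac{4R_0^2}{L^2}+\frac{4D_{\mathcal X}}{L^2}\sum_ll^2\epsilon_l\quad(\kappa=0),\qquad 6\rho_1^LR_0^2+\Big(\frac1\kappa+\frac12\Big)\sum_l\rho_1^{L-l}\epsilon_l^2\quad(\kappa>0).$$
The lower bound of Li & Li (2020) decays at the rate $\rho_0=q^2$. For small $\kappa$ we have $\rho_1\approx1-\sqrt\kappa/2$ and $\rho_0\approx1-4\sqrt\kappa$, so the exponents differ by a factor of eight.

**Our contributions.** On its class of problems, Theorem 1.1 replaces these bounds by the best possible function of the same quantities $R_0,\epsilon_1,\dots,\epsilon_L$. The three theorems give the following explicit improvements.

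- For $\kappa=0$ and split costs, the coefficient $4/L^2$ falls below $0.31/L^2$, and the new value cannot be lowered for any $L$.
- For $L\ge\kappa^{-1/2}$, the coefficient $6\rho_1^L$ becomes $\Theta(\kappa\rho_0^L)$, with or without splitting.
- For large $L$, a constant error level $\epsilon$ costs $O(\epsilon^2/\kappa)$ instead of order $\epsilon^2/\kappa^{3/2}$. When $\kappa=0$, it costs $D_{\mathcal X}\epsilon$ instead of order $LD_{\mathcal X}\epsilon$.

We do not determine the exact value under Assumption 1.2 alone, or for non-additive parameters with nonzero errors. We make no running-time claim for Theorems 1.1(a) and 1.3.

### 1.4 NOTATIONS

Norms of decisions are Euclidean, $[n]=\{1,\dots,n\}$, and $D_{\mathcal X}$ is the diameter of $\mathcal X$. By passing to affine hulls, we assume that $\mathcal X$ has nonempty interior. We write $M$ for the stacked map $(M_s)_s$, and put $F=\sum_sF_s$ and $\xi=(1-\kappa)^{-1/2}$. Thus $\|\xi M\|\le1$. Let $G=\sum_tg_t-\frac\kappa2\|\cdot\|^2$ on $\mathcal X$, and $G=+\infty$ elsewhere.

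A convex $1$-smooth function is a Moreau envelope (Moreau, 1965). Hence there is a closed convex $\Phi=\sum_s\Phi_s$ with
$$F(z)=\min_y\Big\{\Phi(y)+\tfrac12\|z-y\|^2\Big\},\qquad p\in\partial\Phi(y)\iff p=\nabla F(y+p).\tag{5}$$

## 2 CONNECTIONS WITH PREVIOUS WORKS

**Smoothed online convex optimization.** Averaging plans made at different times goes back to AFHC (Lin et al., 2012) and CHC (Chen et al., 2016). The schedule that runs an offline iteration online is due to Li et al. (2021). Li & Li (2020) extended it to inexact predictions, and [AGM] extended it to general windows. Senapati et al. (2022) treat proximable stage costs, and Wang et al. (2024) treat memory with limited predictions. To our knowledge, none of these works identifies the minimax regret exactly.

**Optimal offline methods.** OptISTA (Jang et al., 2023) and Prox-ITEM (Upadhyaya et al., 2026) are exactly optimal proximal gradient methods, and could be placed in the same schedule. With exact predictions and costs that are smooth on the whole space, they give about $R_0^2/L^2$ and the rate $(1-\sqrt\kappa)^{2L}$, respectively. Our bounds are smaller than both. This is possible because the DM is limited by information and not by gradient queries. Reading a worst case from dual multipliers is in the spirit of performance estimation (Drori & Teboulle, 2014).

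**Splitting and inexact oracles.** Algorithm 1 combines Peaceman–Rachford reflections (Lions & Mercier, 1979) with varying primal and dual steps, as in Chambolle & Pock (2011). We control errors through the square root of an energy, following Schmidt et al. (2011). That acceleration need not accumulate errors on bounded sets is known offline (d'Aspremont, 2008; Cohen et al., 2018).

**Minimax duality and locality.** Exchanging the algorithm and the adversary is a standard step in online learning (Abernethy et al., 2009). The number $q$ is the classical decay rate for inverses of band matrices (Demko et al., 1984). Appendix C uses exponential weights in the manner of Combes & Thomas (1973).

## 3 TWO INGREDIENTS IN ALGORITHM DESIGN

### 3.1 COMMITTING TO A DECISION IN FRACTIONS

In (1), $u_l$ is the fraction of a decision that is still open after its $l$-th date. The number $m_l$ plays the same role for the auxiliary variable $y$ in (5). The fractions committed at date $l$ are
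$$v_l=u_{l-1}-u_l,\qquad w_l=m_{l-1}-m_l,\qquad\text{where } m_0=1.$$
Extend $\varphi_i$ by $\varphi_i(1,1)=0$ and $\varphi_i(u,1)=\infty$ for $u\ne1$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *We have $\Gamma(\lambda)>0$, and this value is attained at a point with $1=u_0\ge m_1\ge u_1\ge\dots\ge m_L\ge u_L=0$. It is also attained at a point with all $|m_j|<1$. Moreover, $\Gamma$ is continuous in $(1/\Lambda_i)_i$.*

For accurate predictions we use the following weights, where $j=L-l$ and $0\le l\le L$:
$$m_l=\mathrm{sn}((2j+1)\eta),\qquad s_l=\mathrm{cn}((2j+1)\eta),$$
$$u_l=\frac{\mathrm{dn}\,\eta}{\mathrm{cn}\,\eta}\,\mathrm{sn}(2j\eta),\qquad\alpha_l=\frac{\mathrm{dn}\,\eta\ \mathrm{sn}\,\eta}{\mathrm{cn}\,\eta}\,\mathrm{dn}(2j\eta).\tag{6}$$

**Lemma 3.2.** *The modulus $\mu$ exists, and (2) holds. The weights (6) satisfy $u_0=m_0=1$, $u_L=s_0=0$, and*
$$s_l^2=1-m_l^2,\quad\alpha_l^2=2\gamma+\kappa(1-u_l^2),\quad m_l-u_l=\xi\alpha_ls_l,\quad u_{l-1}-m_l=\xi\alpha_{l-1}s_l.\tag{7}$$
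*The numbers $\omega_l:=\xi s_l$ and $v_l$ obey the bounds stated in Theorem 1.2.*

In particular, $w_l=\xi\alpha_{l-1}(s_{l-1}+s_l)$ and $v_l=\xi s_l(\alpha_{l-1}+\alpha_l)$.

### 3.2 OFFLINE SPLITTING WITH INEXACT COSTS

Consider minimizing $C(x)=G(x)+\frac\kappa2\|x\|^2+F(Mx)$. Round $l$ has access only to functions $\hat G_l$ and $\hat F_l$ of the same kind. Let $\hat\Phi_l$ correspond to $\hat F_l$ through (5).

**Algorithm 1** (fractional commitment splitting). Use the weights (6). Start from $Z^0=\alpha_0x^{init}$, $X^0=0$ and $Q^0=P^0=0$. For $l=1,\dots,L$, perform two steps.

1. *Coupling step.* Find $y^l$ and $p^l\in\partial\hat\Phi_l(y^l)$ with
$$Q^{l-1}+\xi MZ^{l-1}=s_{l-1}p^l+\xi\alpha_{l-1}\big(y^l+P^{l-1}+m_{l-1}p^l\big).$$
Set $Q^l=(s_{l-1}+s_l)p^l-Q^{l-1}$ and $P^l=P^{l-1}+w_lp^l$.

2. *Stage step.* Find $x^l$ and $\zeta^l\in\partial\hat G_l(x^l)$ with
$$Z^{l-1}-\xi M^\top Q^l=\alpha_{l-1}x^l+\xi s_l\big(\zeta^l+\kappa X^{l-1}+\kappa u_{l-1}x^l\big).$$
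Set $Z^l=(\alpha_{l-1}+\alpha_l)x^l-Z^{l-1}$ and $X^l=X^{l-1}+v_lx^l$.

Output $\bar x=X^L$.

Each equation is a proximal step, so it has a unique solution. The output is feasible because it is a convex combination of the $x^l$.

**Proposition 3.1.** *Suppose that $\hat G_l-G$ is $e_l$-Lipschitz on $\mathcal X$ and that $\|\nabla\hat F_l-\nabla F\|\le\tilde e_l$ everywhere. Then $C(\bar x)-C(x^*)$ satisfies (3). If $\tilde e=0$, it also satisfies (4).*

The proof is in Appendix B.

## 4 ALGORITHMS AND PERFORMANCE

We prove Theorems 1.2 and 1.1 here. The algorithm and proof for Theorem 1.3 are in Appendix C.

### 4.1 RUNNING ALGORITHM 1 ONLINE

*Proof of Theorem 1.2.* The coupling step separates over costs $s$, and the stage step separates over decisions $t$. Perform round $l$ for cost $s$ at date $\tau_l(s-a)$, and for decision $t$ at date $\tau_l(t)$. Always use the current prediction. Within one time step, proceed by increasing $l$, with the coupling steps of each round first.

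The coupling step for $s$ reads $Z_t^{l-1}$ only for $t\le s+b$, and $\tau_{l-1}(s+b)=\tau_l(s-a)$. The value $Z_t^0$ is available at $\tau_0(t)$ because $Lr\le k$. The stage step for $t$ reads $Q_s^l$ only for $s\le t+a$. So every input is ready when it is needed, and $X_t^L$ is ready at time $t$. Proposition 3.1 now applies. ∎

### 4.2 THE UPPER BOUND

*Proof of Theorem 1.1(a).* Write $C(x;\theta)=C_0(x)+\langle c(\theta),x\rangle+\text{const}(\theta)$, where $C_0=G+\frac\kappa2\|\cdot\|^2+F\circ M$ is fixed. Take the ordered minimizer of Lemma 3.1. Extend it by setting $u_i=m_i=1$ for $i\le0$, and $u_i=m_i=0$ and $\Lambda_i=\Lambda_L$ for $i>L$.

**A known prior.** First let the instance be drawn from a known distribution with finite support. Let $\mathbb E_\tau$ denote conditional expectation given the observations up to time $\tau$, with full information for $\tau>T$. Put $c=c(\theta^*)$ and $y^*=Mx^*-\nabla F(Mx^*)$, and define
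$$\bar x_t=\sum_{l=1}^Lv_l\,\mathbb E_{\tau_l(t)}x_t^*,\qquad\bar y_s=\sum_{l=1}^{L+1}w_l\,\mathbb E_{\tau_l(s-a)}y_s^*.$$
The decision $\bar x_t$ is feasible and known at time $t$. Applying Jensen's inequality to each summand of $G$ and $\Phi$, and using (5), gives
$$2\,\mathbb E\,\mathrm{Reg}\le\mathbb E\Big[\|M\bar x-\bar y\|^2-\|Mx^*-y^*\|^2+\kappa\big(\|\bar x\|^2-\|x^*\|^2\big)+2\langle c,\bar x-x^*\rangle\Big].\tag{8}$$

Expand (8) in the orthogonal martingale increments $\Delta_\tau=\mathbb E_\tau-\mathbb E_{\tau-1}$, for $\tau\ge2$. The $\mathbb E_1$ components cancel.

Fix $\tau$. The *level* of step $t$ is the largest integer $i$ with $\tau_i(t)<\tau$. The level of cost $s$ is that of $s-a$. A cost of level $j$ involves only decisions of levels $j-1$ and $j$. Let $d_i$ be the level-$i$ part of $d=\Delta_\tau x^*$. Then $\Delta_\tau\bar x=\sum_iu_id_i$, and $\Delta_\tau\bar y_s=m_j\Delta_\tau y_s^*$ when $s$ has level $j$.

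For $|m|<1$ we have $\|A+mB\|^2-\|B\|^2\le\|A\|^2/(1-m^2)$. Apply this with $B=M_sd-\Delta_\tau y_s^*$. A cost $s$ of level $j$ then contributes at most
$$\|M_s(\chi_{j-1,j}d_{j-1}+\chi_{j,j}d_j)\|^2,\qquad\chi_{i,j}=\frac{u_i-m_j}{\sqrt{1-m_j^2}},$$
to the first difference in (8). If $m_j=1$, the contribution is zero, and we put $\chi_{i,j}=0$.

Let $\chi_i=\max(|\chi_{i,i}|,|\chi_{i,i+1}|)$. The sum of these contributions is convex in the $\chi_{i,j}$. It is therefore at most its value at some choice $\chi_{i,j}=\pm\chi_i$. The pairs $(i,j)$ are the edges of a path, so every sign pattern factors into a sign for $i$ times a sign for $j$. The signs for $j$ do not affect the norms. Hence the sum is at most
$$\Big\|M\sum_i\pm\chi_id_i\Big\|^2\le(1-\kappa)\sum_i\chi_i^2\|d_i\|^2.$$

For $i\ge1$, the linear term satisfies
$$-2(1-u_i)\langle(\Delta_\tau c)_i,d_i\rangle\le\frac{(1-u_i)^2}{\Lambda_i}\|d_i\|^2+\Lambda_i\|(\Delta_\tau c)_i\|^2.$$
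The total coefficient of $\|d_i\|^2$ is zero for $i<0$. It is at most $\Gamma(\lambda)$ for $0\le i\le L$, by (1). For $i>L$ it equals $1/\Lambda_L-\kappa\le\varphi_L(0,m_L)\le\Gamma(\lambda)$.

Step $t$ has level at least $l$ exactly when $\tau>\tau_l(t)$. Summing over $\tau$ therefore gives
$$2\,\mathbb E\,\mathrm{Reg}\le\Gamma(\lambda)\sum_t\mathbb E\|x_t^*-\mathbb E_{\tau_0(t)}x_t^*\|^2+\sum_l\lambda_l\sum_t\mathbb E\|c_t-\mathbb E_{\tau_l(t)}c_t\|^2.$$
Conditional means minimize squared error. Since $x_t^{init}$ is known at $\tau_0(t)$ and $c_t(\hat\theta^{(\tau_l(t))})$ is known at $\tau_l(t)$, the right side is at most $\mathbb E[\Gamma(\lambda)R_0^2+\sum_l\lambda_l\epsilon_l^2]$.

**Removing the prior.** A deterministic algorithm assigns a point of $\mathcal X_t$ to each history of length $t$. The algorithms thus form a convex set, which is compact in the product topology. For each instance, the excess $2\,\mathrm{Reg}-\Gamma(\lambda)R_0^2-\sum_l\lambda_l\epsilon_l^2$ is a continuous convex function on this set.

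By the first part and the minimax theorem, any finite set of instances admits one algorithm whose excess is nonpositive on all of them. By compactness, one algorithm works for every instance. ∎

### 4.3 THE MATCHING LOWER BOUND

*Proof of Theorem 1.1(b).* Part (a) gives the upper bound. For the lower bound, fix $\delta>0$. Set $\lambda_l=\infty$ whenever $\bar\epsilon_l=0$, with the convention $\infty\cdot0=0$. Minimize $\Gamma(\lambda)R^2+\sum_l\lambda_l\bar\epsilon_l^{\,2}$ over the remaining $\lambda_l\ge\delta$. By Lemma 3.1 and coercivity, the minimum is attained at some $(u,m,\lambda)$ with all $|m_j|<1$. Its value is at least $2\mathcal V$.

**Multipliers.** First-order optimality gives weights $A_j,B_j\ge0$ of total $R^2$ on the functions $\varphi_{j-1}(u_{j-1},m_j)$ and $\varphi_j(u_j,m_j)$, respectively. Only functions equal to $\Gamma=\Gamma(\lambda)$ receive positive weight. Put $B_0=A_{L+1}=0$ and $n_i=B_i+A_{i+1}$. For $\nu\in\mathbb R^{L+1}$, define
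$$\ell_j(\nu)=A_j(u_{j-1}-m_j)\nu_{j-1}+B_j(u_j-m_j)\nu_j,\qquad N_j=A_j(u_{j-1}-m_j)^2+B_j(u_j-m_j)^2,$$
$$\mathcal Q(\nu)=\frac\kappa2\sum_{i=0}^Ln_i\nu_i^2+\frac{1-\kappa}2\sum_{j:N_j>0}\frac{\ell_j(\nu)^2}{N_j}.$$

The $m$-derivative of $(u-m)^2/(1-m^2)$ is $-2(u-m)(1-mu)/(1-m^2)^2$. So stationarity in $m_j$ reads $\ell_j(\mathbf 1)=m_j\ell_j(u)$. Since $N_j=\ell_j(u)-m_j\ell_j(\mathbf 1)$, we get $\ell_j(u)=N_j/(1-m_j^2)$. It follows that
$$2\mathcal Q(u)-2\mathcal Q(\mathbf 1)=\sum_j\frac{(1-\kappa)N_j}{1-m_j^2}-\kappa\sum_in_i(1-u_i^2)=\Gamma R^2-S,\tag{9}$$
where $S=\sum_{i\ge1}n_i(1-u_i)^2/\Lambda_i$.

Put $\beta_0=\partial_0\mathcal Q(u)$, and $\beta_i=n_i(1-u_i)/\Lambda_i$ for $i\ge1$. Stationarity in $u_i$ gives $\partial_i\mathcal Q(u)=\beta_i$ for $0<i<L$. Optimality in $\lambda_l$ gives
$$\sum_{i\ge l}\frac{n_i(1-u_i)^2}{\Lambda_i^2}\le\bar\epsilon_l^{\,2},\quad\text{with equality if }\lambda_l>\delta.\tag{10}$$

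**The problem.** For $0\le i\le L$, let $t_i=1+(L-i)r$ and $x_{t_i}=\sqrt{n_i}\,\nu_i$ with $\nu_i\in[-1,1]$. Fix all other decisions at $0$. Let
$$C(x;\theta)=\mathcal Q(\nu)+\sum_i\theta_{t_i+a}\,x_{t_i}.$$
We place the term containing $\ell_j$ in $f_{t_j+a}$, and the $i$-th linear term in $f_{t_i+a}$.

By Cauchy–Schwarz, $\ell_j(\nu)^2/N_j\le A_j\nu_{j-1}^2+B_j\nu_j^2$, and the right sides sum to $\|x\|^2$. Thus Assumptions 1.2 and 1.3 hold. Assumption 1.1 holds with $h_{t_i+a,t_i}=1$ and all other $h_{s,t}=0$.

**Two instances.** Let $\theta^*_{t_i+a}=\mp\beta_i/\sqrt{n_i}$, with one common sign, read as $0$ if $n_i=0$. The other parameters are zero. The two objectives are $\mathcal Q(\nu)\mp\langle\beta,\nu\rangle$.

Take $x^{init}=0$, $\hat\theta^{(1)}=0$, and $\hat\theta^{(t)}=\theta^*$ for $t\ge2$. Then $R_0^2\le\sum_in_i=R^2$. Also, $\tau_l(t_i)\le1$ exactly when $l\le i$. So $\epsilon_l^2$ equals the left side of (10), and both instances respect the budgets.

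Bound each objective below by its tangent plane at $\pm u$, and compare with the feasible point $\pm\mathbf 1$. Since $u_0=1$ and $u_L=0$, we have $\langle\beta,\mathbf 1-u\rangle=S$ and
$$\mathrm{Reg}_\pm\ge\mathcal Q(u)-\mathcal Q(\mathbf 1)+S\pm(\partial_L\mathcal Q(u)-\beta_L)\,\nu_L.$$
The coordinate $\nu_L$ is chosen at time $1$, when the two instances look the same. The last term therefore cancels on averaging, also for randomized algorithms. By (9), (10) and the identity $S=\sum_l\lambda_l\epsilon_l^2$, one of the instances has expected regret at least
$$\frac12(\Gamma R^2+S)\ge\mathcal V-\frac\delta2\sum_l\bar\epsilon_l^{\,2}.$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 1.1(c).* Here $\mathcal V=\frac12\Gamma(\infty,\dots,\infty)R^2$. By (7), all $2L$ functions in (1) equal $2\gamma$ at the point (6).

Each free variable occurs in exactly two consecutive functions, and its two partial derivatives have strictly opposite signs. For $m_j$, this follows from $u_j<m_j<u_{j-1}$. For $u_i$, it holds because $u_i$ is the smaller root of the convex quadratic $\varphi_i(\cdot,m_i)-2\gamma$ and the larger root of $\varphi_i(\cdot,m_{i+1})-2\gamma$.

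We can therefore choose positive weights $A_1,B_1,A_2,\dots$ in turn so that the weighted sum is stationary. By convexity, the point (6) is optimal. ∎

## A ADDITIONAL RESULTS FOR SECTION 3.1

*Proof of Lemma 3.1.* Take any point of finite value $\Gamma'$. Then $\Gamma'\ge\varphi_0(1,m_1)\ge0$. Replacing each $u_i>1$ by $1$ increases no term, so assume that all $u_i\le1$.

Let $\mathcal S_j$ be the set of pairs $(u,u')$ for which some $m$ satisfies $\varphi_{j-1}(u,m)\le\Gamma'$ and $\varphi_j(u',m)\le\Gamma'$. This set is convex. We claim that it contains $(z,z)$ whenever $\max(0,u_{j-1})\le z\le1$. For $j=1$, only $z=1$ occurs. For $j>1$, the convex function $-\kappa(1-z^2)+(1-z)^2/\Lambda_{j-1}$ is at most $\Gamma'$ at $u_{j-1}$ and at $1$. Since $\Lambda_j\ge\Lambda_{j-1}$, the choice $m=z$ works.

Put $u'_j=\max_{i\ge j}u_i$. The pair $(u'_{j-1},u'_j)$ is either one of these diagonal pairs, or lies between $(u_{j-1},u_j)$ and $(u_{j-1},u_{j-1})$. So it belongs to $\mathcal S_j$. Move its witness $m$ to the nearest point of $[u'_j,u'_{j-1}]$. This increases neither function, because $(u-m)^2/(1-m^2)$ is convex in $m$ and vanishes at $m=u$.

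Thus ordered points suffice. They form a compact set on which the objective is lower semicontinuous, so the minimum is attained. On this set $(1-u_i)^2\le1$, which gives continuity in $(1/\Lambda_i)_i$.

At the first $j$ with $m_j<1$ we have $u_{j-1}=1$, so $\Gamma\ge\varphi_{j-1}(1,m_j)>0$. Finally, $\varphi_i(1,m)\to0$ as $m\uparrow1$. Hence any $m_j=1$ can be lowered slightly without changing the maximum. ∎

*Proof of Lemma 3.2.* **Existence.** On $[0,K]$ we have $0\le\mathrm{cn}\le\mathrm{dn}$. Hence $\mathrm{sn}'\ge1-\mathrm{sn}^2$ and $(\mu\,\mathrm{sn})'\le\mu(1-\mu^2\mathrm{sn}^2)$, which give
$$\mathrm{sn}\,x\ge\tanh x,\qquad\mu\,\mathrm{sn}\,x\le\tanh(\mu x).\tag{11}$$
The continuous function $\mu\mapsto\mu\,\mathrm{sn}(K/(2L+1))$ vanishes at $0$. By (11), it tends to $1$ as $\mu\to1$. So $\mu$ exists, and $\mathrm{dn}\,\eta=1/\xi$.

**Identities.** The addition formulas give
$$\mathrm{sn}(x\pm\eta)\,\mathrm{cn}\,\eta-\mathrm{sn}\,x\ \mathrm{dn}\,\eta=\pm\,\mathrm{sn}\,\eta\ \mathrm{dn}\,x\ \mathrm{cn}(x\pm\eta).$$
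Taking $x=2j\eta$ yields the last two identities of (7). In particular $u_0=m_0=1$. Since $\mathrm{dn}^2+\mu^2\mathrm{sn}^2=1$, the quantity $\alpha_l^2+\kappa u_l^2$ does not depend on $l$. Since $\mathrm{dn}\,\eta\ \mathrm{dn}(K-\eta)=\sqrt{1-\mu^2}$, we have $\alpha_0^2=2\gamma$. This proves (7).

**Upper bounds.** Let $\eta_0=\operatorname{artanh}\sqrt\kappa$. Then $q=e^{-2\eta_0}$, $\xi=\cosh\eta_0$, and $U=\sinh((2L+1)\eta_0)/\sinh\eta_0$. Ratios of this kind are read as limits when $\kappa=0$. By (11), $\eta_0\le\mu\eta$ and
$$\xi s_l\le\frac{\cosh\eta_0}{\cosh((2j+1)\eta_0)}\le(1+q)q^j.$$

For $\kappa>0$, put $\varrho=\sqrt{1-\mu^2}/\mu$. The substitution $z=\tan(\phi/2)$ gives
$$(2L+1)\eta_0\le\mu K=\int_0^{\pi/2}\frac{d\phi}{\sqrt{\varrho^2+\sin^2\phi}}\le\int_0^1\frac{2\,dz}{\sqrt{\varrho^2+4z^2}}=\operatorname{arsinh}\frac2\varrho.$$
Therefore $2\gamma/(1+2\gamma)=\varrho^2\sinh^2\eta_0\le4/U^2$, which is the upper bound in (2).

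For $\kappa=0$ we have $\mu=0$ and $\eta=\pi/(2U)$, so $2\gamma/(1+2\gamma)=\sin^2\eta\le4/U^2$. Moreover, $\alpha_l=\tan\eta\le\eta/(1-2\eta/\pi)=\pi/(4L)$. Hence $v_l=2\tan\eta\,\sin(2l\eta)\le\pi^2l/(4L^2)$.

**Lower bound.** Put $c_l=\xi\alpha_l$. From (7),
$$1-u_l^2\le s_l(s_l+2c_l),\qquad c_l^2\le\alpha_0^2+\kappa(s_l+c_l)^2,\qquad s_{l+1}-s_l=c_l(m_l+m_{l+1})\le2c_l.$$
Induction gives $s_l\le\alpha_0\sinh(2l\eta_0)/\sinh\eta_0$ and $c_l\le\alpha_0\cosh((2l+1)\eta_0)$, because these two sequences satisfy the last two inequalities with equality. At $l=L$, the first inequality then yields $1\le\alpha_0^2(U^2-1)$. ∎

## B ADDITIONAL RESULTS FOR SECTION 3.2

*Proof of Proposition 3.1.* **Centering.** Put $p^*=\nabla F(Mx^*)$, $y^*=Mx^*-p^*$ and $\zeta^*=-M^\top p^*-\kappa x^*$. Then $p^*\in\partial\Phi(y^*)$ and $\zeta^*\in\partial G(x^*)$.

Subtract $x^*,\zeta^*,y^*,p^*$ from $x^l,\zeta^l,y^l,p^l$, respectively. Subtract $\alpha_lx^*$, $s_lp^*$, $(1-u_l)x^*$, $(1-m_l)p^*$ from $Z^l,Q^l,X^l,P^l$. This preserves all the linear equations of Algorithm 1. We use centered variables from now on.

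Define the energy
$$\mathcal E=\|Z\|^2+\|Q\|^2\pm2\xi\langle Q,MZ\rangle+\|P\|^2+\kappa\|X\|^2.$$
The sign is $+$ between rounds and $-$ between the two steps of a round. Since $\|\xi M\|\le1$,
$$\mathcal E\ge\|Q\pm\xi MZ\|^2+\|P\|^2+\kappa\|X\|^2,\qquad\mathcal E\ge\|Z\pm\xi M^\top Q\|^2.\tag{12}$$
Initially $\mathcal E=2\gamma R_0^2$.

**Coupling step.** Abbreviate $(s,s',m,m')=(s_{l-1},s_l,m_{l-1},m_l)$, $c=\xi\alpha_{l-1}$ and $P=P^{l-1}$, and drop the index $l$ from $w,p,y$. Put $I=Q^{l-1}+\xi MZ^{l-1}$ and $J=Q^l-\xi MZ^{l-1}$. Since $w=c(s+s')$,
$$I+J=(s+s')p,\qquad I=sp+c(y+P+mp),\qquad w(y+P+mp)=s'I-sJ.\tag{13}$$
Thus $\|J\|^2-\|I\|^2=(s'^2-s^2)\|p\|^2-2w\langle p,y+P+mp\rangle$. Because $s'^2-s^2=2wm-w^2$, the energy changes by
$$\|J\|^2-\|I\|^2+\|P+wp\|^2-\|P\|^2=-2w\langle p,y\rangle.$$

**Stage step.** Put $I'=Z^{l-1}-\xi M^\top Q^l$ and $J'=Z^l+\xi M^\top Q^l$. Then $I'+J'=(\alpha_{l-1}+\alpha_l)x^l$, and
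$$\|J'\|^2-\|I'\|^2=(\alpha_l^2-\alpha_{l-1}^2)\|x^l\|^2-2v_l\langle x^l,\zeta^l+\kappa X^{l-1}+\kappa u_{l-1}x^l\rangle.$$
Because $\alpha_l^2-\alpha_{l-1}^2=\kappa(2v_lu_{l-1}-v_l^2)$, the energy changes by $-2v_l\langle\zeta^l,x^l\rangle$.

**A linear invariant.** Let $Y^l=\sum_{i\le l}w_iy^i$. We claim that
$$MX^l-Y^l+m_lP^l=s_l(Q^l+\xi MZ^l).$$
Both sides vanish at $l=0$. By (13), the coupling step changes the left side by $-w(y+P-m'p)=s'J-sI$. The stage step adds $v_lMx^l=s_l\xi M(Z^{l-1}+Z^l)$. This proves the claim. Cauchy–Schwarz, the identity $s_L^2+m_L^2=1$ and (12) now give, at termination,
$$\|MX^L-Y^L\|^2+\kappa\|X^L\|^2\le\mathcal E.\tag{14}$$

**Errors.** By (5), there is a $\delta^l$ with $\|\delta^l\|\le\tilde e_l$ such that $(\tilde y^l,\tilde p^l)=(y^l-\delta^l,p^l+\delta^l)$ lies in the centered graph of $\partial\Phi$. By the subdifferential sum rule, there is a $\tilde\zeta^l$ within distance $e_l$ of $\zeta^l$ such that $(x^l,\tilde\zeta^l)$ lies in the centered graph of $\partial G$.

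Let $\mathcal D$ be the sum of $w_l\langle\tilde p^l,\tilde y^l\rangle$ and $v_l\langle\tilde\zeta^l,x^l\rangle$ over the steps performed so far. Each term is nonnegative by monotonicity. Put $H=\sqrt{\mathcal E+2\mathcal D}$, and let $H'$ be its value one step later.

In a stage step, (12) gives
$$H'^2-H^2\le2v_le_l\|x^l\|=2\xi s_le_l\|I'+J'\|\le2\omega_le_l(H+H').\tag{15}$$
Hence $H'\le H+2\omega_le_l$.

In a coupling step, $H'^2-H^2\le2\tilde e_l\|w(y-p)\|$. By (13),
$$w(y-p)=\big(s'-(1+m)c\big)I-wP-\big(s+(1+m)c\big)J.$$
We have $w\le1-m'\le s'^2$, so $w\le s'$ and $c\le s'$. Also $s+(1+m)c=s'+(1-m')c\le2s'$. Therefore
$$\|w(y-p)\|\le s'\big(\|I\|+\|P\|+2\|J\|\big)\le2s'(H+H').$$
Hence $H'\le H+4s_l\tilde e_l$.

**Conclusion.** Bound $F(M\bar x)$ by using the point $y^*+\sum_lw_l\tilde y^l$ in (5). Apply Jensen's inequality to $G$ and $\Phi$, and then the subgradient inequalities at the iterates. The terms linear in $p^*$, $\zeta^*$ and $\kappa x^*$ cancel. What remains is
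$$2\big(C(\bar x)-C(x^*)\big)\le2\mathcal D+\kappa\|X^L\|^2+\Big\|MX^L-Y^L+\sum_lw_l\delta^l\Big\|^2.$$
By (14), the right side is at most $(H+\sum_lw_l\tilde e_l)^2$, with $H$ taken at termination. Since $w_l\le s_l\le\omega_l$, this proves (3).

If $\tilde e=0$, use only the first inequality in (15), together with $\|x^l\|\le D_{\mathcal X}$. This proves (4). ∎

## C ADDITIONAL RESULTS FOR SECTION 4

This appendix proves Theorem 1.3. Write $C=C(\cdot;\theta^*)$ and $\hat\nabla^l_t(x)=\nabla_tC(x;\hat\theta^{(\tau_l(t))})$. These maps are continuous by Assumption 1.2. By Assumption 1.1,
$$\sum_t\sup_x\|\hat\nabla_t^l(x)-\nabla_tC(x)\|^2\le\epsilon_l^2.$$
For $\beta\in\mathbb Z$, give step $t$ the *level* $\beta-\lceil t/r\rceil$. A subscript $i$ on a vector denotes its level-$i$ part.

**Lemma C.1.** *Let $x,x'\in\mathcal X$ and $d=x-x'$. For any nonnegative sequence $(\sigma_i)$,*
$$\sum_i\sigma_i\sigma_{i+1}\langle d_i,\nabla_iC(x)-\nabla_iC(x')\rangle\ge\sum_i\Big[\kappa\sigma_i\sigma_{i+1}-\frac{1-\kappa}4(\sigma_{i+1}-\sigma_i)^2\Big]\|d_i\|^2.$$

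*Proof.* By mollification in the interior and continuity, we may assume that $C$ is twice continuously differentiable. Its average Hessian on the segment from $x'$ to $x$ is block tridiagonal in the levels. By Cholesky factorization, it equals $\kappa I+B^\top B$, where $\|B\|^2\le1-\kappa$ and the block row $B_j$ involves only levels $j-1$ and $j$.

Put $d'_i=(-1)^i(\sigma_{i+1}-\sigma_i)d_i/2$. The contribution of row $j$ to the left side is
$$\sigma_j^2\|B_jd\|^2+2(-1)^j\sigma_j\langle B_jd',B_jd\rangle\ge-\|B_jd'\|^2.$$
Summing over $j$ proves the lemma. ∎

The next lemma is a standard estimate for the method of Auslender & Teboulle (2006).

**Lemma C.2.** *Let $n\le L$, and suppose that $z^0\in\mathcal X$ has each $z_t^0$ known at date $t-nr$. Then some online algorithm achieves*
$$\mathrm{Reg}\le\frac{4\|z^0-x^*\|^2}{n^2}+4n\sum_{l>L-n}\epsilon_l^2.$$

*Proof.* Start from $x^0=z^0$. For $i\in[n]$, put $l=L-n+i$ and
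$$y^i=\frac{(i-1)x^{i-1}+2z^{i-1}}{i+1},\qquad z^i=\mathrm{Proj}_{\mathcal X}\Big(z^{i-1}-\frac i2\hat\nabla^l(y^i)\Big),\qquad x^i=\frac{(i-1)x^{i-1}+2z^i}{i+1}.$$
Coordinate $t$ of round $i$ can be computed at date $\tau_l(t)$. Output $x^n$.

Put $A_i=i(i+1)/4$ and $\mathrm{Reg}_i=C(x^i)-C(x^*)$. Smoothness and convexity give
$$A_i\mathrm{Reg}_i\le A_{i-1}\mathrm{Reg}_{i-1}+\frac i2\langle\nabla C(y^i),z^i-x^*\rangle+\frac12\|z^i-z^{i-1}\|^2.$$
Let $H_i^2=2A_i\mathrm{Reg}_i+\|z^i-x^*\|^2$. The projection inequality yields
$$H_i^2\le H_{i-1}^2+i\epsilon_l\|z^i-x^*\|.\tag{16}$$
Thus $H_i\le H_{i-1}+i\epsilon_l$, and Cauchy–Schwarz finishes the proof. ∎

With $n=L$ and $z^0=x^{init}$, (16) also gives $\mathrm{Reg}\le2(R_0^2+D_{\mathcal X}\sum_ll\epsilon_l)/(L(L+1))$. This is termwise smaller than the bound of [AGM] for $\kappa=0$.

*Proof of Theorem 1.3.* Throughout, $c$ denotes constants that depend only on $\bar\kappa$ and $\vartheta$. For $\kappa>0$, put $n=\lceil\kappa^{-1/2}\rceil$, so that $1/c\le q^n\le e^{-2}$.

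If $\kappa=0$ or $L<3n$, apply Lemma C.2 with $L$ rounds and $z^0=x^{init}$. In this case $q^{-L}\le c$, and $L^{-2}\le c\gamma$ by (2), so the theorem follows. Assume from now on that $L\ge3n$, and put $N=L-2n$. We construct a better starting point.

**Plans.** Let $l(i)=i$ for $1\le i\le L$. For $i>L$, let $l(i)\in(L-n,L]$ be congruent to $i$ modulo $n$. Put $\pi_i=1/(i(i+1))$ for $1\le i<n$, and $\pi_i=0$ for $i\ge n$.

For each $\beta$, a *plan* is a point $y\in\mathcal X$ that equals $x^{init}$ on levels $i\le0$ and satisfies, for every $i\ge1$,
$$\big\langle\hat\nabla_i^{l(i)}(y)+\pi_i(y_i-x_i^{init}),\ x_i-y_i\big\rangle\ge0\qquad\text{for all }x\in\mathcal X.\tag{17}$$
A plan exists by Brouwer's theorem. Choose one for each $\beta$, using only the data in (17). Let $z_t$ be the average of $y_t$ over the $n$ plans in which $t$ has level $N,\dots,N+n-1$.

In any of these plans, a step $t'$ of level $i'\ge0$ satisfies $t'<t+(L-n-i')r$. That is, $\tau_{i'}(t')<t-nr$. Negative levels do not enter (17), and $l(i')\le i'$. So $z_t$ is known at date $t-nr$.

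For the analysis, define $y^\circ$ and $z^\circ$ in the same way from the true gradient.

**The initialization error.** Apply Lemma C.1 to $d=y^\circ-x^*$, with
$$\sigma_i=\frac{\max(i,0)}n\quad(i\le n),\qquad\sigma_i=q^{-(\min(i,N)-n)}\quad(i\ge n).$$
The bracket in the lemma is at least $-1/(4n^2)$ for $0\le i<n$. It is zero for $i<0$ and for $n\le i<N$. It equals $\kappa q^{-2(N-n)}$ for $i\ge N$.

Put $\delta=x^*-x^{init}$, and note that $d_0+\delta_0=0$. By (17) and the optimality of $x^*$, the left side of the lemma is at most $-n^{-2}\sum_{0\le i<n}\langle d_i+\delta_i,d_i\rangle$. Hence
$$\kappa q^{-2(N-n)}\sum_{i\ge N}\|d_i\|^2\le\frac1{n^2}\sum_{0\le i<n}\Big(\|\delta_i\|\|d_i\|-\frac34\|d_i\|^2\Big)\le\frac1{3n^2}\sum_{0\le i<n}\|\delta_i\|^2.$$
Each step has each level for exactly one $\beta$. Summing over $\beta$, and using Jensen's inequality and $\kappa n^2\ge1$, we get
$$\|z^\circ-x^*\|^2\le q^{2(L-3n)}R_0^2.$$

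**The prediction errors.** Apply Lemma C.1 to $d=y-y^\circ$, with $\sigma_i=q^{\vartheta|i-N|}$. With $\eta_0=\operatorname{artanh}\sqrt\kappa$, the bracket equals
$$\sigma_i\sigma_{i+1}\big[\kappa-(1-\kappa)\sinh^2(\vartheta\eta_0)\big]\ge(1-\vartheta^2)\kappa\,\sigma_i\sigma_{i+1}.$$
Let $E_i=\hat\nabla_i^{l(i)}(y)-\nabla_iC(y)$. By (17) for both plans, the left side of the lemma is at most $\sum_{i\ge1}\sigma_i\sigma_{i+1}\|E_i\|\|d_i\|$. Cauchy–Schwarz then gives
$$\sum_{N\le i<N+n}\|d_i\|^2\le\frac c{\kappa^2}\sum_{i\ge1}q^{2\vartheta|i-N|}\|E_i\|^2.$$
Summing over $\beta$ yields
$$\|z-z^\circ\|^2\le\frac c{n\kappa^2}\sum_{i\ge1}q^{2\vartheta|i-N|}\epsilon_{l(i)}^2\le c\,n^3\sum_{l=1}^Lq^{2\vartheta(L-l)}\epsilon_l^2.$$
In the last step we used $1/c\le q^n\le e^{-2}$, and summed a geometric series over each residue class of indices $i>L$.

**Conclusion.** Lemma C.2 with $z^0=z$ gives
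$$\mathrm{Reg}\le c\,\frac{q^{2L}}{n^2}R_0^2+c\,n\sum_lq^{2\vartheta(L-l)}\epsilon_l^2.$$
Finally, $U\le q^{-L}/(1-q)\le nq^{-L}$, so (2) gives $q^{2L}/n^2\le2\gamma$. ∎
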